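\documentclass[journal]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\SubIso}{\mathsf{SubIso}}
\newcommand{\GI}{\mathsf{GI}}
\newcommand{\Odd}{\mathsf{OddClique}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Aut}{\mathrm{Aut}}

\begin{document}

\title{The Complexity of Subpopulation Boolean Isomorphism with Applications to Expressivity in GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pal introduced \textit{Subpopulation Boolean Isomorphism} (SBI) as the top of an expressivity hierarchy for Graph Neural Networks (GNNs), above the Weisfeiler-Leman test, homomorphism counts and graph isomorphism. We determine how far above graph isomorphism it lies. Our main result is that deciding SBI is equivalent, under randomized polynomial-time reductions, to deciding whether the clique number of a graph is odd. This holds for every class of circuits from 3-CNFs to unrestricted ones. The upper bound is a zero-error algorithm that makes $\log n+\log\log n+O(1)$ queries to an NP oracle on $n$ nodes. It covers the classical formula and circuit isomorphism problems, for which the best earlier bounds known to us are membership in $\Sigma_2^p$ and the interactive proof of Agrawal and Thierauf. Under a standard hardness hypothesis these problems are $\Theta_2^p$-complete. We also divide the step from graph isomorphism to SBI into an infinite strict hierarchy. On a graph $G$ it reaches SBI by level $\lfloor\log|\Aut(G)|\rfloor+1$, and this bound is sharp.
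\end{abstract}

\section{Introduction}
Graph Neural Networks (GNNs) are commonly compared by the inputs they can tell apart. Message passing is limited by the Weisfeiler-Leman (WL) test \cite{xu,morris}, and homomorphism counts give a finer scale for stronger architectures \cite{zhang}. Both scales end at graph isomorphism ($\GI$). In fairness-aware learning, however, the input also specifies which sets of nodes must be treated equitably. Pal \cite{pal} encodes these subpopulations by a Boolean function and takes its isomorphism type as a new invariant, SBI. The main theorem of that work \cite[Theorem 4]{pal} is a hierarchy
\[
I_{\mathrm{WL}-k}\prec I_{\mathrm{HOM}}\prec I_{\mathrm{GI}}\prec I_{\mathrm{SBI}},
\]
where $\prec$ means strictly less expressive. Its computational counterpart \cite[Theorem 1]{pal} is a reduction from $\GI$ to the problem $\SubIso$ of comparing two SBI invariants. Neither statement measures the last step.

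In this work we measure it, both computationally and combinatorially. Let $\Odd$ be the problem of deciding whether a graph has odd clique number. It is complete for $\Theta_2^p$, the class of problems solvable in polynomial time with logarithmically many NP queries. Our main result, Theorem~\ref{thm:main}, is that
\[
\SubIso(\mathcal C)\equiv_r\Odd
\]
for every circuit class $\mathcal C$ containing the 3-CNFs, where $\equiv_r$ denotes equivalence under randomized many-one reductions. The principal new part is the upper bound. Isomorphism asserts that \emph{some} relabeling is correct on \emph{all} subpopulations, and we replace this alternation by the parity of the optimum of one NP maximization problem.

On the combinatorial side, Theorem~\ref{thm:hier} refines the last step to
\[
I_{\mathrm{GI}}=I_0\prec I_1\prec I_2\prec\cdots\prec I_{\mathrm{SBI}},
\]
where $I_t$ inspects $t$ subpopulations at a time, and gives a sharp bound on the level needed for a given graph. It follows that non-isomorphism always has a witness made of $O(n\log n)$ subpopulations.

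\section{Related Work and Background}
\subsection{Expressivity Hierarchies}
No fixed WL dimension decides isomorphism \cite{cfi}, and WL equivalence is equality of homomorphism counts from graphs of bounded treewidth \cite{dvorak,dgr}. A recent preprint shows that counts from any proper minor-closed class are also weaker than isomorphism \cite{vortex}. These results concern the lower steps of the hierarchy, which we leave unchanged. A hierarchy for hypergraph networks, based on pattern counts and indexed by width, appears in \cite{width}.

\subsection{Isomorphism of Boolean Functions}
For truth tables the problem is solvable in polynomial time \cite{luks}. For explicit lists of subpopulations it is hypergraph isomorphism \cite{neuen}, which reduces to $\GI$ through incidence graphs. We study functions given by circuits, as they are in the fairness algorithm of \cite{pal}.

In this form the problem is coNP-hard and $\GI$-hard and lies in $\Sigma_2^p$; see Borchert, Ranjan and Stephan \cite{brs}. The closest work to ours is by Agrawal and Thierauf \cite{at}. They gave a one-round interactive proof of non-isomorphism whose verifier has an NP oracle, which places the complement in $\mathrm{BP}\cdot\Sigma_2^p$. Hence $\Sigma_2^p$-completeness would collapse the polynomial hierarchy to its third level. We know of no earlier proof that the problem lies in $\Pi_2^p$ or in $\mathrm{BPP}^{\NP}$.

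For conjunctions of constraints of bounded arity, B\"ohler, Hemaspaandra, Reith and Vollmer \cite{bhrv} proved membership in $\Theta_2^p$. They list all implied constraints, which is possible because there are only polynomially many candidates. General formulas and circuits offer no such list.

Agrawal and Thierauf also proved that formula isomorphism has AND- and OR-functions and is hard for the unique optimal clique problem. For unrestricted formulas, randomized hardness is essentially a combination of these facts with isolation \cite{vv}. Our lower bound follows the same plan, with the usual OR gadget for graph isomorphism \cite{kst}, and carries it out within 3-CNFs.

\subsection{Subproducts and Teaching Sets}
Our upper bound uses random subproducts of group elements, which go back to Erd\H{o}s and R\'enyi \cite{er}. Its counting step resembles the cube-doubling argument of Babai and Szemer\'edi \cite{bs}. Reading an answer from the parity of a longest chain is the mind-change technique for bounded query classes \cite{wagner90}. Theorem~\ref{thm:hier} uses the standard halving argument that some member of a finite concept class has a teaching set of logarithmic size; see \cite{doliwa}.

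\section{Preliminaries}
Logarithms are to base $2$. A \emph{pair} $(G,f)$ consists of a graph $G$ on $V=\{1,\dots,n\}$ and a function $f:2^V\to\{0,1\}$. We identify subsets of $V$ with their indicator vectors. An \emph{isomorphism} from $(G,f)$ to $(H,g)$ is a graph isomorphism $\pi:G\to H$ such that $g(\pi S)=f(S)$ for all $S\subseteq V$.

We write $I_{\mathrm{SBI}}(G,f)$ for the isomorphism type of the pair and $I_{\mathrm{GI}}(G,f)$ for that of $G$. The function must be treated as part of the input, since no invariant of $G$ alone is finer than its isomorphism type. We write $I\prec J$ if $J$ determines $I$ but $I$ does not determine $J$.

The problem $\SubIso(\mathcal C)$ asks whether two pairs are isomorphic, where $f$ and $g$ are given by circuits from $\mathcal C$. Examples are 3-CNFs (one to three literals per clause), circuits of a fixed depth at least two (AC$^0$), formulas (NC$^1$), and all circuits. In the last case we write $\SubIso$. Edgeless graphs give the classical isomorphism problem for Boolean functions. The input length is denoted by $N$.

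We write $A\le_r B$ if a randomized algorithm, given an instance of $A$ and an integer $\kappa$, produces in time $\mathrm{poly}(N,\kappa)$ an instance of $B$ that has the same answer with probability at least $1-2^{-\kappa}$. The classes $\mathrm{ZPP}^{\NP[\log]}$ and $\mathrm{BPP}^{\NP[\log]}$ are defined by randomized polynomial-time algorithms making $O(\log N)$ NP queries. In the first, the algorithm never errs but may report failure with probability at most $1/2$. In the second, it errs with probability at most $1/3$.

We use the following published results.
\begin{enumerate}
\item[(F1)] $\Theta_2^p$ is also the class of problems solvable in polynomial time with nonadaptive NP queries, and $\Odd$ is complete for it under polynomial-time many-one reductions \cite{wagner87,wagner90}.

\item[(F2)] Given a CNF $\varphi$ and an integer $\kappa$, a randomized algorithm running in time $\mathrm{poly}(|\varphi|,\kappa)$ produces a list of 3-CNFs with the following property \cite{vv}. If $\varphi$ is unsatisfiable, so is every entry. Otherwise, with probability at least $1-2^{-\kappa}$, some entry has exactly one solution.

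\item[(F3)] Let \emph{Hypothesis H} be the statement that some language in $\mathrm{DTIME}(2^{O(n)})$ requires SAT-oracle circuits of size $2^{\Omega(n)}$ at all large lengths. Under H, one can compute in time $\mathrm{poly}(q)$ a list of strings containing an accepted input of every SAT-oracle circuit of size at most $q$ that accepts at least half of its inputs \cite{kvm}.

\item[(F4)] Given a bound $N$, a circuit of size at most $N$, and $\kappa$, a randomized $\mathrm{poly}(N,\kappa)$-time algorithm with an NP oracle outputs an equivalent circuit with probability at least $1-2^{-\kappa}$. Its output depends only on $N$, $\kappa$, the random bits and the function computed. This is the learning algorithm of \cite{bcgkt}, run with least counterexamples as in \cite{at}.
\end{enumerate}

\section{Complexity of Comparing Boolean Fairness Functions}
We prove the upper bound for arbitrary group actions, since the argument uses nothing else.

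\begin{definition}[Symmetry Problem]\label{def:sym}
In a \emph{symmetry problem}, each input determines a finite group $\Gamma$ acting on a finite set $D$, a subset $\Sigma\subseteq\Gamma$, and a function $h:D\to\{0,1\}$. We require the following.
\begin{itemize}
\item Integers $q,L\le\mathrm{poly}(N)$ are computable in polynomial time, where $2^L\ge2|\Gamma|$ and the elements of $\Sigma$ and $D$ are encoded by $q$-bit strings.
\item Membership in $\Sigma$ and in $D$, the function $h$, and the map $(s,x)\mapsto sx$ on $\Sigma\times D$ are computable in polynomial time.
\end{itemize}
The question is whether $\Sigma$ contains a \emph{symmetry} of $h$, that is, an element $s$ with $h(sx)=h(x)$ for all $x\in D$.
\end{definition}

Consider a sequence in which proposed symmetries alternate with counterexamples. If each proposal only had to survive the earlier counterexamples, the sequence could be exponentially long. We therefore also test it on their images under products of earlier proposals. A true symmetry passes all such tests.

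\begin{definition}[Chain]
Let $R$ be a list of vectors in $\{0,1\}^L$. Consider a sequence $s_1,x_1,s_2,x_2,\dots$ with $\ell$ terms, where $0\le\ell\le2L$, $s_i\in\Sigma$ and $x_i\in D$. For $b\in\{0,1\}^L$ and $i\le j$, put
\[
w_{j,i}(b)=s_j^{b_j}s_{j-1}^{b_{j-1}}\cdots s_i^{b_i}.
\]
The sequence is an \emph{$R$-chain of length $\ell$} if
\begin{equation}\label{eq:c1}
h(s_ix_i)\ne h(x_i)
\end{equation}
whenever $x_i$ is present, and
\begin{equation}\label{eq:c2}
h\bigl(w_{j,i}(b)\,x_i\bigr)=h\bigl(s_i^{b_i}x_i\bigr)
\end{equation}
whenever $b\in R$, $i<j$ and $s_j$ is present. Let $M(R)$ be the largest length of an $R$-chain.
\end{definition}

\begin{theorem}\label{thm:upper}
For every symmetry problem the following hold.
\begin{enumerate}
\item If $M(R)<2L$, then $\Sigma$ contains a symmetry of $h$ if and only if $M(R)$ is odd.
\item If $R$ consists of $2qL+\kappa$ independent uniform vectors, then $\Pr[M(R)=2L]\le2^{-\kappa}$.
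\item The problem has a zero-error polynomial-time algorithm making at most $\lceil\log(2L+1)\rceil$ NP queries, and it $\le_r$-reduces to $\Odd$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} Suppose that $s\in\Sigma$ is a symmetry. Take a chain of even length $2j-2<2L$ and append $s_j=s$. For $i<j$ and $b\in R$,
\[
h\bigl(w_{j,i}(b)x_i\bigr)=h\bigl(w_{j-1,i}(b)x_i\bigr)=h\bigl(s_i^{b_i}x_i\bigr).
\]
The first equality holds because $s$ is a symmetry. The second is \eqref{eq:c2} for the old chain, or is trivial if $i=j-1$. So the chain extends, and $M(R)$ is odd.

Suppose instead that $\Sigma$ contains no symmetry. A chain of odd length ends in some $s_j$, and there is an $x_j$ with $h(s_jx_j)\ne h(x_j)$. Appending $x_j$ creates no new instance of \eqref{eq:c2}. So the chain extends, and $M(R)$ is even.

\textbf{Part 2.} Fix a sequence $s_1,x_1,\dots,s_L,x_L$ satisfying \eqref{eq:c1}. Call $b\in\{0,1\}^L$ \emph{consistent} if it satisfies \eqref{eq:c2} for all $i<j\le L$. We claim that the map $b\mapsto w_{L,1}(b)\in\Gamma$ is injective on consistent vectors.

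Suppose that $b\ne b'$ are consistent and $w_{L,1}(b)=w_{L,1}(b')$. Let $i$ be the least index with $b_i\ne b'_i$. Cancelling the common right factor gives $w_{L,i}(b)=w_{L,i}(b')$. Apply this element to $x_i$. By \eqref{eq:c2}, or trivially if $i=L$, we obtain
\[
h\bigl(s_i^{b_i}x_i\bigr)=h\bigl(s_i^{b'_i}x_i\bigr).
\]
This contradicts \eqref{eq:c1} and proves the claim.

Thus at most $|\Gamma|\le2^{L-1}$ vectors are consistent, and the fixed sequence is an $R$-chain with probability at most $2^{-2qL-\kappa}$. There are at most $2^{2qL}$ sequences, so a union bound finishes this part.

\textbf{Part 3.} Choose $R$ as in Part 2, with $\kappa\ge1$. There are at most $|R|L^2$ conditions \eqref{eq:c2}, each checked with $O(L)$ applications of the action. Hence the existence of a chain of a given length is an NP question. Prefixes of chains are chains, so binary search finds $M(R)\in\{0,\dots,2L\}$ with $\lceil\log(2L+1)\rceil$ queries. Report failure if $M(R)=2L$, and otherwise answer by its parity. By Part 1 the answer is never wrong.

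The same search shows that deciding whether $M(R)$ is odd, given the input and $R$, is in $\Theta_2^p$. By (F1) this question reduces to $\Odd$.
\end{proof}

The next result is the matching lower bound.

\begin{theorem}\label{thm:lower}
$\Odd\le_r\SubIso(\textup{3-CNF})$, even with edgeless graphs.
\end{theorem}

\begin{proof}
We encode labeled trees by 3-CNFs and then build two trees from the input graph.

\textbf{1. Leaves.} Let $\psi$ be a 3-CNF in variables $u_1,\dots,u_p$, where $p\ge2$. Introduce a variable $z_\lambda$ for each of the $2p$ literals $\lambda$. Let $Q(\psi)\subseteq\{0,1\}^{2p}$ be defined by the clauses
\[
\neg z_{u_i}\vee\neg z_{\neg u_i},\qquad
\neg z_\lambda\vee z_{u_i}\vee z_{\neg u_i},\qquad
\bigvee_{\mu\in C}\neg z_{\neg\mu},
\]
for all $i$, all literals $\lambda$ and all clauses $C$ of $\psi$. Then $Q(\psi)$ consists of the zero vector and, for each solution of $\psi$, the indicator vector of its true literals. All its vectors have weight $0$ or $p$.

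If $\psi$ is unsatisfiable, then $Q(\psi)=\{0\}$. If $\psi$ has exactly one solution, then $Q(\psi)$ equals $Q(\psi_*)$ up to a permutation of coordinates, where $\psi_*=u_1\wedge\dots\wedge u_p$.

\textbf{2. Trees.} Consider rooted unordered trees in which each leaf $v$ carries a 3-CNF $\psi_v$ in $p$ variables. Write $T\approx T'$ if some isomorphism of rooted trees matches every leaf with a leaf having the same set $Q$, up to a permutation of coordinates.

Define a 3-CNF $F_T$ with a variable $y_v$ for each node $v$ and a separate block $Z_v$ of $2p$ variables for each leaf $v$. Its clauses are:
\begin{itemize}
\item $y_v\to y_{v'}$, whenever $v'$ is the parent of $v$;
\item $z\to y_v$, for each leaf $v$ and each $z\in Z_v$;
\item the clauses of $Q(\psi_v)$ on $Z_v$, for each leaf $v$.
\end{itemize}
We claim that $F_T$ and $F_{T'}$ define isomorphic functions if and only if $T\approx T'$. Sufficiency is immediate. For necessity, let $\pi$ be an isomorphism of the functions.

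Let $\alpha_v$ be the solution that sets the $y$-variables on the path from the root to $v$ to $1$ and all other variables to $0$. Changing only $y_v$ in $\alpha_v$ gives another solution. In contrast, no two solutions differ in just one $z$-variable, since every block has weight $0$ or $p\ge2$. Hence $\pi$ maps the $y$-variables onto the $y$-variables.

The solutions $\alpha_v$ show that $y_v$ implies $y_{v'}$ on all solutions exactly when $v'$ lies on the path from the root to $v$. So $\pi$ induces an isomorphism of rooted trees, which we also call $\pi$.

Call $z\in Z_v$ \emph{live} if it equals $1$ in some solution. Placing any vector of $Q(\psi_v)$ in the block $Z_v$ of $\alpha_v$ gives a solution. Therefore a live $z\in Z_v$ implies exactly those $y$-variables that lie on the path to $v$. It follows that $\pi$ maps the live variables of $Z_v$ onto those of $Z_{\pi(v)}$. The same solutions show that the projection of the solution set onto $Z_v$ is $Q(\psi_v)$. Thus $\pi$ matches the sets $Q$ at $v$ and $\pi(v)$ on their live coordinates. The other coordinates are identically zero and equally numerous. This proves the claim.

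\textbf{3. Disjunction.} Write $\langle T_1,\dots,T_r\rangle$ for the tree whose root has subtrees $T_1,\dots,T_r$. From two couples of trees $(A,B)$ and $(A',B')$, form the couple
\[
\Bigl(\bigl\langle\langle A,A'\rangle,\langle B,B'\rangle\bigr\rangle,\
\bigl\langle\langle A,B'\rangle,\langle B,A'\rangle\bigr\rangle\Bigr).
\]
Its members are equivalent if $A\approx B$ or $A'\approx B'$. Conversely, if they are equivalent, then $\langle A,A'\rangle$ is equivalent to $\langle A,B'\rangle$ or to $\langle B,A'\rangle$. Cancellation of multisets then gives $A'\approx B'$ or $A\approx B$.

Given $\psi_1,\dots,\psi_m$, with $m$ a power of two, combine the couples of single leaves $(\psi_i,\psi_*)$ in this way along a balanced binary tree. The result is a couple of trees of the same shape, each with $O(m^2)$ nodes. If some $\psi_i$ has exactly one solution, the two trees are equivalent. If all $\psi_i$ are unsatisfiable, they are equivalent to $A_*$ and $B_*$ respectively, where $A_*\not\approx B_*$ depend only on $m$ and $p$.

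\textbf{4. Parity.} Let $K$ be a graph with clique number $\omega$, and let $d$ be the least odd integer with $d\ge|V(K)|$. For $0\le j\le d$, apply (F2), with failure probability at most $2^{-\kappa}/(d+1)$, to a CNF stating that $K$ has a clique of size $j$. By repeating entries and adding variables fixed by unit clauses, we give all lists the same length $m$, a power of two, and all entries the same number $p\ge2$ of variables.

Step 3 now gives couples $(A_j,B_j)$. For $j>\omega$ we have $A_j\approx A_*$ and $B_j\approx B_*$. With probability at least $1-2^{-\kappa}$ we also have $A_j\approx B_j$ for all $j\le\omega$. Assume this, and put
\begin{align*}
T&=\langle A_0,B_1,A_2,B_3,\dots,B_d\rangle,\\
T'&=\langle B_0,A_1,B_2,A_3,\dots,A_d\rangle.
\end{align*}
When the two multisets of subtrees are compared, the terms with $j\le\omega$ cancel. Let $e$ and $o$ be the numbers of even and odd integers in $(\omega,d]$. What remains of $T$ is $e$ copies of $A_*$ and $o$ copies of $B_*$, and in $T'$ these numbers are exchanged. So $T\approx T'$ if and only if $e=o$, which holds if and only if $\omega$ is odd.

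The reduction outputs $F_T$ and $F_{T'}$. They have polynomial size and the same number of variables.
\end{proof}

Combining the two bounds gives our main theorem.

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be any polynomial-time recognizable class of circuits containing the 3-CNFs.
\begin{enumerate}
\item $\SubIso(\mathcal C)\in\mathrm{ZPP}^{\NP[\log]}$. On $n\ge2$ nodes, $\log n+\log\log n+O(1)$ queries suffice, whatever the size of the circuits.
\item $\SubIso(\mathcal C)\equiv_r\Odd$. Hence $\SubIso(\mathcal C)$ is complete for $\mathrm{BPP}^{\NP[\log]}$ under $\le_r$.
\item Under Hypothesis H, $\SubIso(\mathcal C)$ is $\Theta_2^p$-complete under deterministic polynomial-time many-one reductions.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} Given $(G,f)$ and $(H,g)$ on $V$, put $D=\{0,1\}\times2^V$, $h(0,S)=f(S)$ and $h(1,S)=g(S)$. Let $\Gamma$ be the group of all maps
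\[
(e,S)\mapsto(e\oplus c,\pi_eS),
\]
where $c\in\{0,1\}$ and $\pi_0,\pi_1$ are permutations of $V$. It has order $2(n!)^2$. Let $\Sigma$ consist of the maps
\[
s_\pi(0,S)=(1,\pi S),\qquad s_\pi(1,S)=(0,\pi^{-1}S),
\]
where $\pi$ is a graph isomorphism from $G$ to $H$. Encoding $s_\pi$ by $\pi$, we can test membership in $\Sigma$ in polynomial time. The map $s_\pi$ is a symmetry of $h$ exactly when $\pi$ is an isomorphism of the pairs. Apply Theorem~\ref{thm:upper} with $L=\lceil2\log n!\rceil+2=O(n\log n)$.

\textbf{Part 2.} The equivalence follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. Given a $\mathrm{BPP}^{\NP[\log]}$ algorithm, choose random bits for $O(\kappa)$ independent runs. By (F1), the majority outcome is a $\Theta_2^p$ predicate of the input and these bits, so it reduces to $\Odd$.

\textbf{Part 3.} For a fixed input, a SAT-oracle circuit of polynomial size tests whether $M(R)<2L$, and it accepts at least half of the lists $R$ of length $2qL+1$. By (F3) we can compute polynomially many lists, one of which passes. Let $R'$ be their concatenation. An $R'$-chain is a chain for each of these lists, so $M(R')<2L$. This gives membership in $\Theta_2^p$.

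Similarly, a SAT-oracle circuit tests whether given random bits make (F2) produce an entry with exactly one solution. Concatenate the outputs of (F2) over all strings supplied by (F3). The resulting list contains such an entry whenever $\varphi$ is satisfiable, and has only unsatisfiable entries otherwise. This removes the only randomness in Theorem~\ref{thm:lower}.
\end{proof}

In particular, isomorphism of arbitrary circuits $\le_r$-reduces to isomorphism of 3-CNFs. The upper bounds also hold for equivalence under negations, or under invertible linear or affine maps over $\mathbb F_2$, with $O(\log n)$ queries. Indeed, these groups have order $2^{O(n^2)}$ and fit Definition~\ref{def:sym} in the same way.

\section{A Refined Expressivity Framework}
We now turn to the invariants themselves.

\begin{definition}[Level-$t$ Invariant]
A \emph{$t$-pattern} of $(G,f)$ is a structure
\[
\bigl(G;\,S_1,f(S_1);\,\dots;\,S_t,f(S_t)\bigr),
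\]
where $S_1,\dots,S_t\subseteq V$ need not be distinct. Two patterns have the same \emph{type} if their bits agree and some graph isomorphism carries the $i$th set of one to the $i$th set of the other for every $i$. Let $I_t(G,f)$ be the set of types of $t$-patterns of $(G,f)$.
\end{definition}

Unlike a homomorphism count, $I_t$ records only which patterns occur.

\begin{theorem}\label{thm:hier}
Put $t(G)=\lfloor\log|\Aut(G)|\rfloor+1$.
\begin{enumerate}
\item If $t\ge t(G)$ and $I_t(G,f)=I_t(H,g)$, then $(G,f)$ and $(H,g)$ are isomorphic.
\item For every $k\ge0$ there are a graph $G$ on $2k+1$ nodes with $t(G)=k+1$ and non-isomorphic pairs $(G,f)$, $(G,g)$ with $I_k(G,f)=I_k(G,g)$. Both functions vanish on sets of more than two nodes.
\end{enumerate}
Consequently,
\[
I_{\mathrm{GI}}=I_0\prec I_1\prec I_2\prec\cdots\prec I_{\mathrm{SBI}}.
\]
\end{theorem}

\begin{proof}
\textbf{Part 1.} Every type includes the graph, so we may assume $H=G$. Consider the set of functions
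\[
\mathcal F=\{f\circ\pi,\ g\circ\pi:\pi\in\Aut(G)\},
\]
which has at most $2|\Aut(G)|$ elements. While two or more functions remain, choose a set $S$ on which they do not all agree. Keep those taking the less frequent value at $S$, breaking ties arbitrarily. Each step keeps at least one function and at most half of them. After at most $t(G)$ steps a single function $f'$ remains.

Pad the chosen sets to a list $S_1,\dots,S_t$. No other member of $\mathcal F$ agrees with $f'$ on this list. The pair $(G,f')$ is isomorphic to one of the two given pairs, so the type of its pattern on $S_1,\dots,S_t$ belongs to $I_t(G,f)=I_t(G,g)$. Hence there are $\pi,\rho\in\Aut(G)$ such that both $f\circ\pi$ and $g\circ\rho$ agree with $f'$ on the list. It follows that $f\circ\pi=f'=g\circ\rho$.

\textbf{Part 2.} For $k=0$ take the two constant functions. For $k\ge1$, let the node set be the disjoint union of $P_i=\{a_i,b_i\}$, for $1\le i\le k$, and $P_{k+1}=\{c\}$. Join distinct nodes $u\in P_i$ and $v\in P_j$ when $\max(i,j)$ is odd.

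For $j\ge2$, consider the subgraph induced by $P_1\cup\dots\cup P_j$. If $j$ is even, $P_j$ is its set of isolated nodes. If $j$ is odd, $P_j$ is its set of nodes adjacent to all others. By downward induction, every automorphism preserves each $P_j$. Exchanging $a_i$ and $b_i$ is an automorphism, so $\Aut(G)\cong\mathbb Z_2^k$ and $t(G)=k+1$.

Let $f$ equal $1$ exactly on the sets
\[
\{a_1\},\quad\{a_i,a_{i+1}\},\ \{b_i,b_{i+1}\}\ (1\le i<k),\quad\{a_k,c\}.
\]
Define $g$ in the same way, with $\{b_k,c\}$ in place of $\{a_k,c\}$. Let $\mathcal K_0=\{\{a_1\},\{b_1\}\}$, and for $1\le i\le k$ let $\mathcal K_i$ consist of the sets $\{u,v\}$ with $u\in P_i$ and $v\in P_{i+1}$. These $k+1$ families are disjoint and invariant under $\Aut(G)$, and both functions vanish outside them.

Let $\pi_\varepsilon$ exchange $a_i$ and $b_i$ exactly when $\varepsilon_i=1$. The identity $g(\pi_\varepsilon S)=f(S)$ holds throughout $\mathcal K_0,\mathcal K_1,\dots,\mathcal K_k$ if and only if, respectively,
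\[
\varepsilon_1=0,\quad\varepsilon_1=\varepsilon_2,\quad\dots,\quad\varepsilon_{k-1}=\varepsilon_k,\quad\varepsilon_k=1.
\]
These $k+1$ equations are inconsistent, so the pairs are not isomorphic. Any $k$ of them are consistent. A list of $k$ sets misses some family $\mathcal K_i$. Solving the other $k$ equations gives a $\pi_\varepsilon$ that carries the pattern of $f$ on this list to a pattern of $g$. Its inverse carries the pattern of $g$ on the list to a pattern of $f$. Thus $I_k(G,f)=I_k(G,g)$.

Finally, $I_{\mathrm{SBI}}$ determines every $I_t$, and $I_{t+1}$ determines $I_t$ by dropping the last set. Parts 1 and 2 show that every step is strict.
\end{proof}

\subsection{Efficiently Computable Subpopulation Functions}
The separating functions above are DNFs with $O(n)$ terms, so the whole hierarchy is already strict within AC$^0$. For pairs, this strengthens the separation stated for NC$^1$ in \cite[Theorem 8]{pal}, and shows that the collapse stated for AC$^0$ in \cite[Theorem 7]{pal} does not hold.

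Short patterns also give two further upper bounds. A language is in $\mathrm S_2^p$ if there is a polynomial-time predicate $P$ such that members satisfy $\exists y\forall z\,P$ and non-members satisfy $\exists z\forall y\,\neg P$, where $y$ and $z$ have polynomial length \cite{rs}. It is in $\mathrm{C_=P}$ if membership is equivalent to the equality of two $\#\mathrm P$ functions.

\begin{theorem}\label{thm:s2}
$\SubIso\in\mathrm S_2^p\cap\mathrm{C_=P}$. In particular $\SubIso\in\Sigma_2^p\cap\Pi_2^p$, and it is not $\Sigma_2^p$-hard unless the polynomial hierarchy collapses to its second level.
\end{theorem}

\begin{proof}
Put $t=\lfloor\log n!\rfloor+1$. Let $y$ encode a permutation $\pi$, and let $z$ encode sets $S_1,\dots,S_t$. The predicate checks that $\pi$ is an isomorphism from $G$ to $H$ and that, for all $i$,
\[
g(\pi S_i)=f(S_i)\quad\text{and}\quad f(\pi^{-1}S_i)=g(S_i).
\]
An isomorphism of the pairs passes for every $z$. If the pairs are not isomorphic, Theorem~\ref{thm:hier} gives a $t$-pattern of one whose type does not occur in the other. Its sets make every $\pi$ fail. So $\SubIso\in\mathrm S_2^p\subseteq\Sigma_2^p\cap\Pi_2^p$.

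Next let $X$ range over tuples $(K;S_1,\beta_1;\dots;S_t,\beta_t)$, where $K$ is a graph on $V$, $S_i\subseteq V$ and $\beta_i\in\{0,1\}$. Let $c(X)$ count the isomorphisms $\pi:K\to G$ with $f(\pi S_i)=\beta_i$ for all $i$. Define $c'(X)$ likewise from $(H,g)$. Isomorphic pairs have $c=c'$. For non-isomorphic pairs, Theorem~\ref{thm:hier} shows that $c$ and $c'$ have different supports. Hence the pairs are isomorphic exactly when
\[
\sum_X\bigl(c(X)^2+c'(X)^2\bigr)=\sum_X2c(X)c'(X).
\]
Both sides are $\#\mathrm P$ functions.
\end{proof}

\subsection{The Role of Randomness}
By Theorem~\ref{thm:s2}, a deterministic version of Theorem~\ref{thm:lower} would imply $\NP\subseteq\mathrm{C_=P}$, which is not known. In the upper bound, randomness is unavoidable for algorithms that use the circuits only by evaluating them.

\begin{theorem}\label{thm:bb}
Suppose that $f$ and $g$ are given as oracles, available both to an algorithm and to the nondeterministic machine answering its NP queries. Then no deterministic polynomial-time algorithm decides their isomorphism, even with polynomially many adaptive NP queries.
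\end{theorem}

\begin{proof}
Take $n$ large and even, and set $f=g=0$ on all sets of size other than $n/2$. Run the algorithm while maintaining a partial assignment of the remaining values. Fix each directly requested value arbitrarily if it is not yet fixed. If an NP query is accepted under some completion, fix the values read on one accepting path. Otherwise that query is rejected under every completion.

At the end, $q=\mathrm{poly}(n)$ values have been fixed, and the output is the same for all completions. A uniform permutation $\pi$ maps some set fixed for $f$ to a set fixed for $g$ with probability at most $q^2/\binom{n}{n/2}<1$. So for some $\pi$ there is a completion with $g(\pi S)=f(S)$ for all $S$. On the other hand, completing $f$ by zeros and $g$ by ones gives functions with different numbers of ones. The algorithm errs on one of these completions.
\end{proof}

\section{Application to Fair Graph Learning}
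The function-level expressivity of \cite{pal} asks that non-isomorphic fairness specifications receive different representations. One would also like isomorphic specifications to receive the same representation, however their circuits are written. A preprocessing step with an NP oracle and one shared random string achieves both.

\begin{theorem}\label{thm:canon}
There is a $\mathrm{poly}(N)$-time algorithm with an NP oracle that takes a bound $N$, a pair described by at most $N$ bits, and a string $r$ of length $\mathrm{poly}(N)$, with the following property. For all but a $2^{-N}$ fraction of $r$, it maps every such input to a description of an isomorphic pair, and it maps isomorphic inputs to identical descriptions.
\end{theorem}

\begin{proof}
View each pair on $V$ as a bit string listing its adjacency matrix and truth table. Start with the set $\mathcal O$ of all pairs isomorphic to the input. It has at most $n!$ members, each of which can be named by a permutation. In each round, find the first position at which two surviving members differ, and keep the members whose bit there equals the next bit of $r$. Survival is defined by the list of earlier positions and bits, so the NP oracle finds this position by binary search, or reports that only one member is left.

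Each round leaves a nonempty set. With conditional probability at least $1/2$, it keeps at most half of the members. By a Chernoff bound, after $O(n\log n+N)$ rounds exactly one member survives, except with probability $2^{-2N-2}$. This member depends only on $\mathcal O$ and $r$.

Use the oracle to find a permutation naming it, and relabel the input accordingly. Apply (F4) to the relabeled circuit, with $\kappa=2N+2$ and a separate block of $r$. Output the relabeled graph and the resulting circuit. When both stages succeed, the output describes a member of $\mathcal O$ and depends only on $N$, $\mathcal O$ and $r$. A union bound over the fewer than $2^{N+1}$ inputs completes the proof.
\end{proof}

Any injective encoding of this output has exactly the distinguishing power of $I_{\mathrm{SBI}}$. Theorem~\ref{thm:hier} also has a direct meaning for audits. If two fairness specifications on a graph $G$ differ by more than a symmetry of $G$, then some list of $\lfloor\log|\Aut(G)|\rfloor+1$ subpopulations rules out every symmetry at once, regardless of the Fourier degree or circuit complexity of the specifications.

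\section{Conclusion}
We located the top of the SBI hierarchy. Up to randomized reductions, comparing subpopulation functions is as hard as computing the parity of the clique number and no harder, for AC$^0$, NC$^1$ and unrestricted circuits alike. Between graph isomorphism and SBI lies an infinite strict hierarchy, whose height on a given graph has a sharp bound in terms of the order of its automorphism group.

Two questions remain. Completeness under deterministic reductions is proved here only under Hypothesis H. Also, the largest level needed on $n$ nodes is determined only to lie between $\Omega(n)$ and $O(n\log n)$.

\begin{thebibliography}{99}
\bibitem{xu} K. Xu, W. Hu, J. Leskovec, and S. Jegelka, ``How powerful are graph neural networks?'' in \emph{Proc. ICLR}, 2019.

\bibitem{morris} C. Morris \emph{et al.}, ``Weisfeiler and Leman go neural: Higher-order graph neural networks,'' in \emph{Proc. AAAI}, 2019.

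\bibitem{zhang} B. Zhang \emph{et al.}, ``Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness,'' in \emph{Proc. ICLR}, 2024.

\bibitem{pal} M. Pal, ``A Boolean function-theoretic framework for expressivity in GNNs with applications to fair graph mining,'' arXiv:2601.12751, 2026.

\bibitem{cfi} J.-Y. Cai, M. F\"urer, and N. Immerman, ``An optimal lower bound on the number of variables for graph identification,'' \emph{Combinatorica}, vol. 12, 1992.

\bibitem{dvorak} Z. Dvo\v{r}\'ak, ``On recognizing graphs by numbers of homomorphisms,'' \emph{J. Graph Theory}, vol. 64, 2010.

\bibitem{dgr} H. Dell, M. Grohe, and G. Rattan, ``Lov\'asz meets Weisfeiler and Leman,'' in \emph{Proc. ICALP}, 2018.

\bibitem{vortex} ``Oddomorphing a vortex: A proof of the weak Roberson conjecture,'' arXiv:2612.30944, 2026.

\bibitem{width} F. Jiang \emph{et al.}, ``The WidthWall: A strict expressivity hierarchy for hypergraph neural networks,'' arXiv:2605.13690, 2026.

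\bibitem{luks} E. M. Luks, ``Hypergraph isomorphism and structural equivalence of Boolean functions,'' in \emph{Proc. STOC}, 1999.

\bibitem{neuen} D. Neuen, ``Hypergraph isomorphism for groups with restricted composition factors,'' arXiv:2002.06997, 2020.

\bibitem{brs} B. Borchert, D. Ranjan, and F. Stephan, ``On the computational complexity of some classical equivalence relations on Boolean functions,'' \emph{Theory Comput. Syst.}, vol. 31, 1998.

\bibitem{at} M. Agrawal and T. Thierauf, ``The formula isomorphism problem,'' \emph{SIAM J. Comput.}, vol. 30, 2000.

\bibitem{bhrv} E. B\"ohler, E. Hemaspaandra, S. Reith, and H. Vollmer, ``Equivalence and isomorphism for Boolean constraint satisfaction,'' in \emph{Proc. CSL}, 2002.

\bibitem{vv} L. G. Valiant and V. V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theoret. Comput. Sci.}, vol. 47, 1986.

\bibitem{kst} J. K\"obler, U. Sch\"oning, and J. Tor\'an, \emph{The Graph Isomorphism Problem: Its Structural Complexity}. Birkh\"auser, 1993.

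\bibitem{er} P. Erd\H{o}s and A. R\'enyi, ``Probabilistic methods in group theory,'' \emph{J. Analyse Math.}, vol. 14, 1965.

\bibitem{bs} L. Babai and E. Szemer\'edi, ``On the complexity of matrix group problems I,'' in \emph{Proc. FOCS}, 1984.

\bibitem{wagner90} K. W. Wagner, ``Bounded query classes,'' \emph{SIAM J. Comput.}, vol. 19, 1990.

\bibitem{doliwa} T. Doliwa, G. Fan, H. U. Simon, and S. Zilles, ``Recursive teaching dimension, VC-dimension and sample compression,'' \emph{J. Mach. Learn. Res.}, vol. 15, 2014.

\bibitem{wagner87} K. W. Wagner, ``More complicated questions about maxima and minima, and some closures of NP,'' \emph{Theoret. Comput. Sci.}, vol. 51, 1987.

\bibitem{kvm} A. R. Klivans and D. van Melkebeek, ``Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses,'' \emph{SIAM J. Comput.}, vol. 31, 2002.

\bibitem{bcgkt} N. H. Bshouty, R. Cleve, R. Gavald\`a, S. Kannan, and C. Tamon, ``Oracles and queries that are sufficient for exact learning,'' \emph{J. Comput. Syst. Sci.}, vol. 52, 1996.

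\bibitem{rs} A. Russell and R. Sundaram, ``Symmetric alternation captures BPP,'' \emph{Comput. Complexity}, vol. 7, 1998.
\end{thebibliography}

\end{document}
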